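\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\title[Asymmetries of copulas beyond the hexagon]{Radial asymmetry and non-exchangeability of copulas beyond the bivariate hexagon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} showed that the radial asymmetry $r$ and the non-exchangeability $t$ of bivariate copulas, both measured in the supremum norm, jointly fill a hexagon. We extend their theorem in two directions. In every dimension $d\ge3$ we prove that $r\le\frac{d-2}{d-1}$ and $r+t\le2\frac{d-1}{d+1}$. For $d\ge7$ these inequalities and the known bound $t\le\frac{d-1}{d+1}$ give the exact range of $t$ for every $r$ outside an explicit interval of length less than $8/d^2$. Inside that interval the resulting upper bound on $t$ is never attained. For $d=2$ we add the asymmetry with respect to the opposite diagonal and determine the set of all possible triples. It is a union of two convex polytopes, and the hexagon is one of its projections.
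\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A $d$-copula $C$ is the distribution function of a random vector $U=(U_1,\dots,U_d)$ whose components are uniform on $\II=[0,1]$. Two kinds of symmetry are built into many copula models. The copula is \emph{exchangeable} if permuting the components of $U$ does not affect its law. It is \emph{radially symmetric} if it equals its survival copula $\widehat C$, the distribution function of $\mathbf 1-U$. The deviations from these properties in the supremum norm are the non-exchangeability $\mu_T(C)$ and the radial asymmetry $\mu_R(C)$.

For $d=2$ the largest value of each measure is $\frac13$, see Klement and Mesiar \cite{KM}, Nelsen \cite{Ne} and also \cite{DDU}. Harder and Stadtm\"uller \cite{HS} found the largest value of $\mu_T$ in every dimension. Multivariate asymmetries were studied from the statistical side in \cite{BFG,Kr}. The action of the symmetries of the square on bivariate copulas is described in \cite{FS}, and symmetry with respect to the opposite diagonal appears in \cite{DDU2}.

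The joint behaviour of the two measures was determined for $d=2$ by Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO}. They proved that the set
\[
\Omega_d=\{(\mu_R(C),\mu_T(C)) : C\text{ a $d$-copula}\}
\]
is then a non-convex hexagon. We know of no earlier work on $\Omega_d$ for $d\ge3$.

Our first aim is to treat higher dimensions. For every $d\ge3$ we prove
\[
\mu_R(C)\le\frac{d-2}{d-1}\qquad\text{and}\qquad \mu_R(C)+\mu_T(C)\le2\,\frac{d-1}{d+1}.
\]
The first bound is sharp for all $d\ge3$, and the second for all $d\ge7$. For $d\ge7$ they cut out, together with the bound of \cite{HS}, a pentagon. We show that $\Omega_d$ coincides with this pentagon outside a trapezoid of area less than $32/d^4$, and we determine exactly which boundary points of the pentagon are attained. The part of $\Omega_d$ inside the trapezoid is not determined.

Our second aim is to refine the bivariate theorem itself. Transposition and the survival operation generate a group of order four, whose remaining element $C\mapsto\widehat C^{\,T}$ gives a third measure $\mu_S$. For $d=2$ we find the exact set of triples $(\mu_R,\mu_T,\mu_S)$. The hexagon follows by projection.

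Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states the theorems and two lemmas. We prove the inequalities in Section~\ref{sec:bounds} and construct the copulas in Section~\ref{sec:real}. Section~\ref{sec:concl} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

For general facts on copulas, including Sklar's theorem, see \cite{Nels}. We write $M(u)=\min_iu_i$, and $u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)})$ for a permutation $\pi$. If $d=2$, then $C^T(u,v)=C(v,u)$ and $\widehat C(u,v)=u+v-1+C(1-u,1-v)$.

\begin{definition}
The \emph{non-exchangeability} and the \emph{radial asymmetry} of a $d$-copula $C$ are
\[
\mu_T(C)=\max_{\pi}\max_{u\in\II^d}|C(u)-C(u_\pi)|,\qquad
\mu_R(C)=\max_{u\in\II^d}|C(u)-\widehat C(u)|.
\]
For $d=2$, the \emph{opposite asymmetry} of $C$ is $\mu_S(C)=\max_{\II^2}|C-\widehat C^{\,T}|$.
\end{definition}

Up to normalization, $\mu_T$ is the measure proposed in \cite{HS}. We put
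\[
m=\frac2{d+1},\qquad \tau_d=1-m=\frac{d-1}{d+1},\qquad \rho_d=\frac{d-2}{d-1}.
\]

\begin{proposition}[{\cite[Theorem 1]{HS}}]\label{pr:HS}
For $d\ge2$, the maximum of $\mu_T$ over all $d$-copulas is $\tau_d$.
\end{proposition}

\begin{theorem}[{\cite[Theorem 3.1]{KKMO}}]\label{th:hex}
The set $\Omega_2$ is the hexagon with consecutive vertices $(0,0)$, $(\frac13,0)$, $(\frac13,\frac16)$, $(\frac3{10},\frac15)$, $(\frac13,\frac13)$, $(0,\frac14)$.
\end{theorem}

Let $\nu$ be a probability on $\{1,\dots,n\}^d$. Divide the $i$th axis into $n$ consecutive, possibly degenerate, intervals whose lengths form the $i$th marginal of $\nu$. Spreading each mass of $\nu$ uniformly over the corresponding box gives the \emph{checkerboard copula} $C_\nu$. For fixed $n$ the map $\nu\mapsto C_\nu$ is continuous in the supremum norm. Indeed, boxes of positive mass are non-degenerate and move continuously, and any other box contributes at most its mass.

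Relations between events are understood up to null sets. For a vector $v$ and an index set $I$ we write $v_I=\sum_{i\in I}v_i$.

\section{The main results}\label{sec:main}

Define
\[
\psi_d(r)=\min\{\tau_d,\,2\tau_d-r\},\qquad
\Pen_d=\{(r,t):0\le r\le\rho_d,\ 0\le t\le\psi_d(r)\}.
\]
The set $\Pen_d$ is a square for $d=3$ and a pentagon for $d\ge4$. For $d\ge7$ let
\[
(\eps,\eps')=
\begin{cases}
\big(\frac{2m^2}{d-1},\ \frac{2m}{d-1}\big), & d\text{ odd},\\[1mm]
\big(\frac{m}{d-1},\ \frac{3m}{d+2}\big), & d\text{ even},
\end{cases}
\qquad \W_d=(\tau_d-\eps,\ \tau_d+\eps').
\]
The open interval $\W_d$ has length less than $8/d^2$. Since $d\ge7$, we also have
\begin{equation}\label{eq:eps}
\eps\le\frac m{d-1}\le\frac m6\qquad\text{and}\qquad \frac1{d-1}\le\frac2{d+5}\le m-\eps'.
\end{equation}

\begin{theorem}\label{th:main}
\emph{(a)} For every $d\ge3$ we have $\Omega_d\subseteq\Pen_d$, and the maximum of $\mu_R$ is $\rho_d$.

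\emph{(b)} Let $d\ge7$ and $r\in[0,\rho_d]\setminus\W_d$. The values of $\mu_T$ on $d$-copulas with $\mu_R=r$ form exactly the interval $[0,\psi_d(r)]$.

\emph{(c)} Let $d\ge7$ and $r\in\W_d$. Then these values include $[0,\tau_d-\eps']$, but not $\psi_d(r)$.
\end{theorem}

For the bivariate result, let $\Q$ be the convex hull of the points
\begin{gather*}
\V_0=(0,0,0),\qquad \V_1=(0,\tfrac14,\tfrac14),\qquad \V_2=(\tfrac14,0,\tfrac14),\\
\V_3=(\tfrac14,\tfrac14,\tfrac14),\qquad \V_4=(\tfrac13,\tfrac13,0),\qquad \V_5=(\tfrac13,\tfrac13,\tfrac16).
\end{gather*}
Equivalently, $\Q$ consists of the triples $(r,t,s)$ with
\begin{equation}\label{eq:Q}
|r-t|\le s\le r+t,\quad 4t\le1+r,\quad 4r\le1+t,\quad s\le\min\{\tfrac14,\tfrac12-r,\tfrac12-t\}.
\end{equation}
To see this, note that each of these eight linear inequalities holds at all six points, with equality at three non-collinear ones, and that a polytope in $\mathbb R^3$ with six vertices has at most eight facets. Let $\Q'=\{(r,t,s):(r,s,t)\in\Q\}$.

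\begin{theorem}\label{th:triple}
The set of all triples $(\mu_R(C),\mu_T(C),\mu_S(C))$, where $C$ is a bivariate copula, equals $\Q\cup\Q'$.
\end{theorem}

Dropping the last coordinate sends $\Q$ to the quadrilateral with vertices $(0,0)$, $(\frac14,0)$, $(\frac13,\frac13)$, $(0,\frac14)$. It sends $\Q'$ to the pentagon with vertices $(0,0)$, $(\frac13,0)$, $(\frac13,\frac16)$, $(\frac14,\frac14)$, $(0,\frac14)$. The union of these two polygons is the hexagon. So Theorem~\ref{th:triple} contains Theorem~\ref{th:hex}, which our proofs do not use.

We now express the two measures through tail events. Let $U$ have distribution function $C$. For $v\in\II^d$ put
\begin{align*}
h(v)&=\PP(U_i>1-v_i\text{ for some }i)=1-C(\mathbf1-v),\\
l(v)&=\PP(U_i<v_i\text{ for some }i)=1-\widehat C(\mathbf1-v).
\end{align*}
Both numbers lie between $\max_iv_i$ and $\sum_iv_i$, and
\begin{equation}\label{eq:lip}
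h(v)\le h(v')+\sum_i(v_i-v_i')^+ .
\end{equation}
To vectors $a,b,c\in\II^d$ we attach the events
\[
A_i=\{U_i>1-a_i\},\quad B_i=\{U_i>1-b_i\},\quad H_i=\{U_i>1-c_i\},\quad L_i=\{U_i<c_i\},
\]
and we denote their unions over $i$ by $A$, $B$, $H$, $L$. If $r=\mu_R(C)$ and $t=\mu_T(C)$, we can choose $a$, a rearrangement $b$ of $a$, and $c$ so that
\[
t=\PP(A)-\PP(B),\qquad r=|\PP(H)-\PP(L)|.
\]
We call $(a,b,c)$ a \emph{witness} for $C$, and we write
\[
x=1-r,\quad y=1-t,\quad \kappa=\PP(B),\quad \eta=\min\{\PP(H),\PP(L)\},\quad \delta=x-\eta .
\]
The larger of $\PP(H)$ and $\PP(L)$ is then $r+\eta=1-\delta$, and
\[
\max_ia_i=\max_ib_i\le\kappa\le y,\qquad \max_ic_i\le\eta\le x .
\]

The first lemma is a variant of the argument in \cite{HS}.

\begin{lemma}\label{le:t}
Every witness satisfies
\[
t+\kappa\le\sum_ib_i\qquad\text{and}\qquad t\le\sum_i(a_i-b_i)^+ .
\]
Consequently $2t+\kappa\le\sum_i\max\{a_i,b_i\}$, $\ 2t\le(d-1)\max_ib_i$, and $y\ge m$.
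\end{lemma}

\begin{proof}
We have $t+\kappa=h(a)\le\sum_ia_i=\sum_ib_i$, and the second inequality is \eqref{eq:lip}. Add the two and use $\max_ia_i=\max_ib_i\le\kappa\le y$.
\end{proof}

In all constructions the probability space is $[0,1)$ with Lebesgue measure, and events are finite unions of intervals. A \emph{chain} is a finite family of events totally ordered by inclusion.

\begin{lemma}\label{le:tails}
Suppose that for each $i$ we are given an upper and a lower chain, and that every member of the first is disjoint from every member of the second. Then there are uniform variables $U_1,\dots,U_d$ such that $E=\{U_i>1-\PP(E)\}$ for all $E$ in the $i$th upper chain, and $E=\{U_i<\PP(E)\}$ for all $E$ in the $i$th lower chain.
\end{lemma}

\begin{proof}
List the successive differences of the $i$th lower chain, then the event covered by neither chain, and then the successive differences of the upper chain in reverse order. Let $U_i$ map these events, preserving measure, onto consecutive subintervals of $\II$.
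\end{proof}

\section{The bounds}\label{sec:bounds}

In the next three propositions $C$ is a $d$-copula with a fixed witness, and the notation is that of Section~\ref{sec:main}.

\begin{proposition}\label{pr:r}
If $d\ge3$, then $r\le\rho_d$, that is, $x\ge\frac1{d-1}$.
\end{proposition}

\begin{proof}
If some $c_i>\frac12$, then $r<\frac12\le\rho_d$. Otherwise $L_i\cap H_i=\emptyset$ for all $i$. So the variables $N_L=\sum_i\mathbf1_{L_i}$ and $N_H=\sum_i\mathbf1_{H_i}$ satisfy $N_L+N_H\le d$, and they have the same mean. We claim that
\[
\mathbf1_L-\mathbf1_H\le\frac{d-2+N_L-N_H}{d-1}.
\]
On $L\setminus H$ the right side is at least $1$. On $L\cap H$ we have $N_H-N_L\le d-2$, so it is non-negative, as it is outside $L\cup H$. On $H\setminus L$ it is at least $-\frac2{d-1}\ge-1$. Taking means gives $\PP(L)-\PP(H)\le\rho_d$, and the roles of $L$ and $H$ are symmetric.
\end{proof}

The next proposition gives the slanted edge of the pentagon and restricts the part of it that can be attained.

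\begin{proposition}\label{pr:sum}
If $d\ge3$, then $x+y\ge2m$. If $d\ge7$, $x+y=2m$ and $x<m$, then $x\le m-\eps'$.
\end{proposition}

\begin{proof}
Since $y\ge m$, we may assume for both claims that $x<m$ and $x+y\le2m$. The latter inequality is equivalent to
\begin{equation}\label{eq:assume}
(d-1)(x+y)\le2(r+t).
\end{equation}
Proposition~\ref{pr:r} gives $d\ge4$. Hence $2x<x+y<1$, so $L_i$ is disjoint from $H_i$ and $B_i$. Moreover,
\begin{equation}\label{eq:small}
y+\tfrac{d-1}2x=(x+y)+\tfrac{d-3}2x<\tfrac{d+1}2m=1 .
\end{equation}
Thus $2t>(d-1)x$, and Lemma~\ref{le:t} yields $\eta\le x<\max_ib_i\le\kappa$.

\textbf{Case I.} Suppose that $r=\PP(L)-\PP(H)$, so that $\eta=\PP(H)$. Let $\theta=\max_i\min\{b_i,c_i\}$. Then $\theta\le\PP(B\cap H)\le\eta$, so $\PP(B\cup H)\le\kappa+\eta-\theta$. From \eqref{eq:lip} and the union bound we get
\begin{align}
t+\kappa&\le\eta+\sum_i(a_i-c_i)^+,\label{eq:I1}\\
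t+\kappa&\le\kappa+\eta-\theta+\sum_i(a_i-\max\{b_i,c_i\})^+,\label{eq:I2}\\
r+\eta&\le\sum_ic_i.\label{eq:I3}
\end{align}
For $w\in\II$ let $\sA_w=\{i:a_i>w\}$, and define $\sB_w$ and $\sC_w$ likewise from $b$ and $c$. Note that $|\sA_w|=|\sB_w|$. The three sums above are the integrals over $w$ of $|\sA_w\setminus\sC_w|$, $|\sA_w\setminus(\sB_w\cup\sC_w)|$ and $|\sC_w|$. Adding \eqref{eq:I1}, \eqref{eq:I2} and twice \eqref{eq:I3}, we obtain
\[
2(r+t)+\kappa+\theta\le\int_0^1F(w)\,dw,\qquad
F(w)=|\sA_w\cup\sC_w|+|(\sA_w\setminus\sB_w)\cup\sC_w| .
\]
We estimate the right-continuous step function $F$, which vanishes for $w\ge\kappa$.
\begin{itemize}
\item On $[0,\theta)$ we have $F\le2d$.
\item On $[\theta,\eta)$ the set $\sB_w$ is non-empty and disjoint from $\sC_w$, so $F\le2d-|\sB_w|\le2d-1$.
\item On $[\eta,\kappa)$ the set $\sC_w$ is empty, so $F=|\sB_w|+|\sA_w\setminus\sB_w|=|\sA_w\cup\sB_w|\le d$.
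\end{itemize}
The integral is therefore at most $\theta+(d-1)\eta+d\kappa$, and
\[
2(r+t)\le(d-1)(\eta+\kappa)\le(d-1)(x+y).
\]
By \eqref{eq:assume}, we have $x+y=2m$ and all the estimates above are equalities.

It remains to bound $x$ when $d\ge7$. Equality gives $\eta=x$, $\kappa=y$ and $\sum_ic_i=\PP(L)=1$, so the events $L_i$ are pairwise disjoint. Let $I=\sB_x$ and $q=|I|$. Since $F(x)=d$, we have $q\ge\frac d2\ge2$. Then $F\le2d-2$ on $[\theta,\eta)$, which forces $\theta=\eta$. Thus $F(w)=2d$ for $w<x$. For such $w$ this means that $\sB_w\subseteq\sC_w$ and $|\sA_w\setminus\sC_w|=d-|\sC_w|$. Equality in \eqref{eq:I1} now reads
\[
1=x+(dx-1)+\sum_{i\in I}(b_i-x).
\]
As $2=\frac{d+1}2(x+y)$, this is the same as
\begin{equation}\label{eq:defect}
\sum_{i\in I}(y-b_i)=\big(q-\tfrac{d+1}2\big)(y-x).
\end{equation}
In particular $q\ge\frac{d+1}2$. For $i\in I$ we have $c_i=x$, so $H=H_i\subseteq B_i$. The event $N=\bigcap_{i\in I}B_i$ therefore has probability at least $x$. By \eqref{eq:defect}, it also has probability at least $y-(q-\frac{d+1}2)(y-x)$. It is disjoint from $L_i$ for $i\in I$, so $qx+\PP(N)\le1$.

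If $q=\frac{d+1}2$, we get $\frac{d+1}2x+y\le1$. If $q=\frac{d+2}2$, we get $\frac{d+2}2x+m\le1$. For the respective parity of $d$, each of these is equivalent to $x\le m-\eps'$. If $q\ge\frac{d+3}2$, then $x\le\frac2{d+5}\le m-\eps'$ by \eqref{eq:eps}.

\textbf{Case II.} Suppose that $r=\PP(H)-\PP(L)$, so that $\eta=\PP(L)$. We derive a contradiction. Let $G=\{i:c_i>b_i\}$, let $J$ be its complement, and put $g=|G|$. We have $H_j\subseteq B$ for $j\in J$, and \eqref{eq:lip} gives
\begin{equation}\label{eq:II}
r+\eta=1-\delta\le\kappa+c_G-b_G .
\end{equation}
Hence $1\le y+\max\{g,1\}x$, and \eqref{eq:small} shows that $g\ge\frac d2$.

Assume first that $g\ge\frac{d+1}2$. Adding $t+\kappa\le b_G+b_J$ to \eqref{eq:II} and using $\eta<\kappa$, we find
\[
r+t\le c_G+b_J-\eta\le(g-1)\eta+(d-g)\kappa\le\tfrac{d-1}2(\eta+\kappa)\le\tfrac{d-1}2(x+y).
\]
By \eqref{eq:assume} equality holds throughout. So $\eta=x$ and $\PP(H)=1$. Also $L_i=L$ for $i\in G$, and $B_j=B$ for $j\in J$. Since $L$ misses $H_i$ for $i\in G$, we have $L\subseteq\bigcup_{j\in J}H_j\subseteq B$. For $j\in J$ the event $L_j$ is thus both contained in $B_j$ and disjoint from it, so $c_j=0$. Then $L$ is null and $x=0$, contrary to Proposition~\ref{pr:r}.

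Assume now that $d=2n$ and $g=n\ge2$. Put $\beta=\PP(L\setminus B)$. The event $(L\cap H)\setminus B$ has probability at least $\beta-\delta$. Each of its points lies in some $H_i$ with $i\in G$, and hence outside that $L_i$. Therefore $c_G\le n\eta-\beta+\delta$, and so
\begin{equation}\label{eq:cG}
\delta+c_G\le nx-\beta .
\end{equation}
From \eqref{eq:II} and \eqref{eq:cG}, and from $t+\kappa\le b_G+n\kappa$, respectively, we get
\begin{equation}\label{eq:bG}
\beta+b_G\le nx+y-1,\qquad b_G\ge1-ny .
\end{equation}
For $j\in J$ we have $b_j+c_j=\PP(B_j\cup L_j)\le\kappa+\beta$. Adding $1-\delta\le c_G+c_J$ to $t+\kappa\le b_G+b_J$ and using \eqref{eq:cG} and \eqref{eq:bG}, we obtain
\begin{align*}
2&\le n(x+y)+(n-1)(\beta+b_G)-(n-2)b_G\\
&\le n^2x+(n^2-1)y-2n+3 .
\end{align*}
Thus
\[
n^2(x+y)\ge2n-1+y\ge2n-1+m=\frac{4n^2+1}{2n+1}>2mn^2,
\]
which contradicts $x+y\le2m$.
\end{proof}

We turn to the top edge, that is, to maximally non-exchangeable copulas. The form of the vector $a$ found at the start of the proof was already described in \cite[Lemma 4.2]{HS}.

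\begin{proposition}\label{pr:top}
If $d\ge7$ and $y=m$, then $x\ge m+\eps$.
\end{proposition}

\begin{proof}
Since $2t=(d-1)m$ and $\kappa\le m$, all inequalities of Lemma~\ref{le:t} are equalities. Thus $\kappa=m$, $\max\{a_i,b_i\}=m$ for all $i$, and $\sum_ia_i=\PP(A)=1$. In particular the events $A_i$ partition the space.

In this proof let $J=\{j:b_j=m\}$, and let $G$ be its complement. Then $B_j=B$ on $J$ and $a_i=m$ on $G$. As $b$ is a rearrangement of $a$, we have $|G|\le|J|\le\frac1m=\frac{d+1}2$. So $|G|=n$, where $n=\lfloor d/2\rfloor$. The event $Z=\bigcup_{j\in J}A_j$ is contained in $B$. Its probability $z=1-nm$ equals $m$ for odd $d$ and $\frac m2$ for even $d$. Also $b_G=1-(d-n)m=m-z$.

Suppose that $x<m+\eps$. Then all coordinates of $a,b,c$ are below $\frac12$, so $L_i$ is disjoint from $A_i$, $B_i$ and $H_i$.

\textbf{Case I.} Let $r=\PP(L)-\PP(H)$, and put $\omega=\PP(H\cap Z)$. For $i\in G$ the events $H_i\cap A_i$ are disjoint subsets of $H\setminus Z$ with probabilities $\min\{c_i,m\}$. Since $\eta<m+\eps<2m$, at most one of these $c_i$ exceeds $m$, and it does so by less than $\eps$. Hence
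\[
\delta+c_G\le x-\omega+\eps<m+2\eps-\omega .
\]
The event $B$ misses $L_j$ for $j\in J$, so $m\le\delta+c_G$. It follows that $\omega<2\eps<z$. For $j\in J$ the event $H_j$ therefore cannot contain $B_j=B$. So it is contained in $B$, and $c_j\le m-z+\omega$. Consequently
\[
1\le\delta+c_G+c_J\le m+(d-n)(m-z+2\eps)\le\tfrac73m+(d-n)(m-z),
\]
where we used $2(d-n)\eps\le\frac{d+1}{d-1}m\le\frac43m$. The right side is $\frac73m$ for odd $d\ge7$, and $(\frac73+\frac d4)m$ for even $d\ge8$. Both are less than $\frac{d+1}2m=1$, a contradiction.

\textbf{Case II.} Let $r=\PP(H)-\PP(L)$. Put $\beta=\PP(L\setminus B)$, and $\beta_i=\PP((L\cap A_i)\setminus B)$ for $i\in G$. Then $\sum_{i\in G}\beta_i=\beta$. For $i\in G$ we have $c_i\le\eta-\beta_i$ and $\beta_i\le m-b_i$, while $c_j\le\beta$ for $j\in J$.

If $\beta\ge m$, then $\eta\ge m$, so $\eta-\beta_i-b_i\ge0$ for $i\in G$. By \eqref{eq:lip},
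\begin{align*}
1-\delta&\le m+(n\eta-\beta-b_G)+(d-n)(\beta-m)\\
&=1-m+n(\eta-m)+(d-n-1)(\beta-m)\le1-m+(d-1)(\eta-m).
\end{align*}
Hence $x\ge m+\frac m{d-1}\ge m+\eps$.

If $\beta<m$, then $H_j\subseteq B$ for $j\in J$. For odd $d$ we have $m=\frac1{n+1}$, and
\[
1-\delta\le c_G+\min\{m,(n+1)\beta\}\le n\eta+\min\{m-\beta,n\beta\}\le n\eta+m-m^2 .
\]
So $nx\ge nm+m^2$, which says that $x\ge m+\eps$. For even $d$ we claim that $\sum_{i\in G}(c_i-b_i)^+\le(n-1)\eta$. This is clear if one of the terms vanishes. Otherwise the sum equals $c_G-\frac m2$, and $c_G\le(n-1)\eta+\frac m2$ because $\bigcap_{i\in G}L_i\subseteq Z$. Now \eqref{eq:lip} gives $1-\delta\le m+(n-1)\eta$, so $x\ge\frac{1-m}{n-1}=m+\frac m{d-2}>m+\eps$.

Every alternative contradicts $x<m+\eps$.
\end{proof}

We now treat the bivariate triples. Apart from the triangle inequalities, the new restriction below is $\mu_T+\mu_S\le\frac12$. The others are, up to a reflection, those of \cite[Propositions 4.1--4.3]{KKMO}. One argument gives all of them.

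\begin{proposition}\label{pr:biv}
For every bivariate copula $C$, the triple $(r,t,s)=(\mu_R(C),\mu_T(C),\mu_S(C))$ lies in $\Q\cup\Q'$.
\end{proposition}

\begin{proof}
Put $\xi=v-u$, $\zeta=u+v-1$ and $f(\xi,\zeta)=2C(u,v)-\zeta$. The function $f$ is $1$-Lipschitz in each of $u$ and $v$, and hence for the maximum norm in $(\xi,\zeta)$. The Fr\'echet--Hoeffding bounds become
\begin{equation}\label{eq:FH}
|\zeta|\le f(\xi,\zeta)\le1-|\xi| .
\end{equation}
The copulas $\widehat C$, $C^T$ and $\widehat C^{\,T}$ correspond to $f(-\xi,-\zeta)$, $f(-\xi,\zeta)$ and $f(\xi,-\zeta)$. So $r,t,s$ satisfy the triangle inequalities. The copula $C^\sigma(u,v)=v-C(1-u,v)$ corresponds to $1-f(\zeta,\xi)$, and its triple is $(r,s,t)$.

Choose $P_1=(\xi,\zeta)$ with $f(P_1)-f(P_2)=2\alpha$, where either
\[
(\alpha,\alpha')=(t,r),\ \ P_2=(-\xi,\zeta),\qquad\text{or}\qquad(\alpha,\alpha')=(r,t),\ \ P_2=(-\xi,-\zeta).
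\]
Write $p=|\xi|$ and $q=|\zeta|$. We claim that if $p\ge\alpha$, then
\begin{equation}\label{eq:claim}
4\alpha\le1+\alpha',\qquad\text{and}\qquad \alpha+s\le\tfrac12\ \text{ whenever }\alpha\ge\tfrac14 .
\end{equation}

By \eqref{eq:FH} we have $p+q\le1-2\alpha$, so $q\le1-3\alpha$. Changing the sign of the second coordinate of $P_2$ changes $f(P_2)$ by at most $2q$. So $\alpha\le\alpha'+q$, which proves the first part of the claim.

Let $\alpha\ge\frac14$, so that $q\le p\le\frac12$. Choose $P_3=(\xi',\zeta')$ and $P_4=(\xi',-\zeta')$ with $f(P_3)-f(P_4)=2s$. With $p'=|\xi'|$ and $q'=|\zeta'|$ we have $p'+q'\le1-2s$. Put
\[
X=f(P_1)-f(P_4)\le1-p-q',\qquad Y=f(P_3)-f(P_2)\le1-p'-q .
\]
We must show that $X+Y=2\alpha+2s$ is at most $1$. Both $X$ and $Y$ are at most $\max\{p+p',q+q'\}$. Since $P_1$ and $P_2$ have opposite first coordinates, one of $X$ and $Y$ is at most $\max\{|p-p'|,q+q'\}$. There are four possibilities.
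\begin{itemize}
\item If $q+q'\ge p+p'$, then $X+Y\le(1-p-q')+(q+q')\le1$.
\item If $|p-p'|\le q+q'\le p+p'$, then $X+Y\le p+q+p'+q'\le2-(X+Y)$.
\item If $q+q'\le p-p'$, then $X+Y\le2p\le1$.
\item If $q+q'\le p'-p$, then $X\le p'-p$ or $Y\le p'-p$. In the first case $X+Y\le1-p-q\le1$. In the second, $X+Y\le1-2p+p'\le2-2\alpha-2s=2-(X+Y)$.
\end{itemize}
This proves \eqref{eq:claim}.

Replacing $C$ by $C^\sigma$ if necessary, we assume $t\ge s$ and verify \eqref{eq:Q}. For the first choice of $(\alpha,\alpha')$, the Lipschitz property gives $p\ge t$. Hence $4t\le1+r$ and $t+s\le\frac12$, the latter being trivial if $t<\frac14$. In particular $s\le\frac14$. For the second choice it gives $\max\{p,q\}\ge r$, so \eqref{eq:claim} applies to $C$ or to $C^\sigma$. Since $t\ge s$, either way we get $4r\le1+t$, and $r+s\le\frac12$ if $r\ge\frac14$. For $r<\frac14$ the last inequality follows from $s\le\frac14$.
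\end{proof}

The multivariate bounds combine as follows.

\begin{theorem}\label{th:bounds}
For $d\ge3$ we have $\Omega_d\subseteq\Pen_d$. For $d\ge7$ and $r\in\W_d$, the point $(r,\psi_d(r))$ is not in $\Omega_d$.
\end{theorem}

\begin{proof}
The inclusion follows from Propositions \ref{pr:HS}, \ref{pr:r} and \ref{pr:sum}. The second statement follows from Proposition~\ref{pr:top} if $r\le\tau_d$, and from Proposition~\ref{pr:sum} if $r>\tau_d$.
\end{proof}

\section{Realizations}\label{sec:real}

We specify multivariate copulas by their events $A_i,B_i,H_i,L_i$. By Lemma~\ref{le:tails} this is legitimate if, for each $i$, the events $A_i,B_i,H_i$ form a chain disjoint from $L_i$, and $\PP(H_i)=\PP(L_i)$.

\begin{proposition}\label{pr:rmax}
For every $d\ge3$ there is a $d$-copula with $\mu_R=\rho_d$.
\end{proposition}

\begin{proof}
Partition the space into events $L_1,\dots,L_d$ of probability $\frac1d$. Let $H$ meet each of them in probability $\frac1{d(d-1)}$, and put $H_i=H\setminus L_i$. Then $\PP(H_i)=\frac1d$, $\bigcup_iH_i=H$ and $\PP(L)-\PP(H)=\rho_d$. Now apply Proposition~\ref{pr:r}.
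\end{proof}

We say that a copula \emph{reaches} $(r,t)$ if there are $c\in[0,\frac12]^d$ and $a\in\II^d$ with $a_1\ge\dots\ge a_d$ such that, for $b=(a_d,\dots,a_1)$,
\[
|h(c)-l(c)|\ge r\qquad\text{and}\qquad h(a)-h(b)\ge t .
\]
We first reach the relevant points of the top and slanted edges, and then fill in the rectangles below them. The vector $a$ in the next proof, and its reversal, are those used in \cite[Lemma 3.3]{HS}.

\begin{proposition}\label{pr:realtop}
Let $d\ge7$. Some radially symmetric $d$-copula reaches $(0,\tau_d)$, and some $d$-copula reaches $(\tau_d-\eps,\tau_d)$.
\end{proposition}

\begin{proof}
Let $n=\lfloor d/2\rfloor$, $B=[1-m,1)$ and $A_i=[(i-1)m,im)\cap[0,1)$. Put $B_i=A_i\cap B$ for $i\le n$, and $B_i=B$ for $i>n$. Then $A_i\subseteq B_i$ for $i>n$. The vector $a$ consists of $n$ entries $m$, one entry $1-nm$, and zeros, and $b$ is its reversal. Moreover, $\PP(A)-\PP(B)=\tau_d$.

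Each $A_i\cup B_i$ is an interval of length $m<\frac12$. So we may take the translates of $A_i$ and $B_i$ by $\frac12$ modulo $1$ as the $i$th lower chain. The resulting copula $C$ has $h(a)=l(a)=1$ and $h(b)=l(b)=m$. Therefore $\frac12(C+\widehat C)$ reaches $(0,\tau_d)$.

For the second claim we keep $A_i$ and $B_i$, and choose $H_i$ and $L_i$ as follows.

Let $d$ be odd, so that $n\eps=m^2$ and $B=A_{n+1}$. Choose $W_i\subseteq A_i$ of probability $\eps$ for $i\le n$, and let $W=\bigcup_{i\le n}W_i$. Let $L$ be the union of $W$ and a subset of $B$ of probability $m+\eps-m^2$. For $i\le n$ put $H_i=A_i$ and $L_i=L\setminus W_i$, both of probability $m$. For $i>n$ put $L_i=W$, and let the $H_i$ partition $B$ into $n+1$ events of probability $m^2$.

Let $d$ be even, so that $d\eps=m+\eps$. For $i\le n$ we have $\PP(A_i\setminus B)\ge\frac m2\ge3\eps$. Choose disjoint $V_i,W_i\subseteq A_i\setminus B$ of probabilities $\eps$ and $2\eps$, and let $L=\bigcup_{i\le n}W_i$. For $i\le n$ put
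\[
H_i=A_i\setminus V_i,\qquad L_i=L\setminus W_i,\qquad H_{n+i}=B\cup V_i,\qquad L_{n+i}=L .
\]
The first two events have probability $m-\eps$, and the last two have probability $m+\eps$.

In both cases $A_i,B_i,H_i$ form a chain disjoint from $L_i$. Also $\PP(H)=1$ and $\PP(L)=m+\eps$, so $\PP(H)-\PP(L)=\tau_d-\eps$.
\end{proof}

\begin{proposition}\label{pr:realsum}
Let $d\ge7$ and $r\in[\tau_d+\eps',\rho_d]$. Some $d$-copula reaches $(r,2\tau_d-r)$.
\end{proposition}

\begin{proof}
Put $x=1-r\in[\frac1{d-1},m-\eps']$, $y=2m-x$, $k=\lfloor\frac{d-1}2\rfloor$ and $\gamma=1-(d-k)x$. Let $e=0$ for odd $d$, and $e=m-x$ for even $d$. Then $0\le e<x\le y-e$, and
\begin{equation}\label{eq:gamma}
y-e\le\gamma\le(k-1)x,\qquad \gamma+1-y-e=ky .
\end{equation}
The two inequalities restate $x\le m-\eps'$ and $x\ge\frac1{d-1}$, and the identity restates $x+y=2m$.

Partition the space into an event $N$ of probability $y-e$, events $E$ and $E'$ of probability $e$ each, and events $O_1,\dots,O_k$ of probability $(1-y-e)/k$ each. Fix $H\subseteq N$ of probability $x$. Split $N$ into events $N_1,\dots,N_k$ of equal probability with $\PP(H\cap N_i)=x/k$.

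For $i\le k$ choose $H_i\subseteq H\setminus N_i$ of probability $\gamma/k$, which \eqref{eq:gamma} allows. Put $A_i=H_i\cup O_i$ and $B_i=\emptyset$. Then $\PP(A_i)=y$. Let $L_i$ be an event of probability $\gamma/k$ with
\[
N_i\subseteq L_i\subseteq N_i\cup O_{i+1},\qquad\text{where } O_{k+1}=O_1 .
\]
It exists because $y-e\le\gamma\le1-2e$.

For $i>k$ put $H_i=H$. Put $A_{k+1}=N\cup E'$ and $B_{k+1}=N$. For $i\ge k+2$ put $B_i=N\cup E$ and $A_i=\emptyset$, except that $A_{k+2}=H\cup E$ if $d$ is even. The complement of $L_1\cup\dots\cup L_k$ has probability $(d-k)x$, misses $N$, and contains $E$ and $E'$. Split it into events $L_{k+1},\dots,L_d$ of probability $x$, with $E\subseteq L_{k+1}$ and $E'\subseteq L_{k+2}$.

For every $i$ the events $A_i,B_i,H_i$ form a chain disjoint from $L_i$. The vector $a$ consists of $k+1$ entries $y$, then one entry $m$ if $d$ is even, and then $k$ zeros. The vector $b$ is its reversal. Finally, $\PP(A)=\PP(L)=1$, $\PP(B)=y$ and $\PP(H)=x$.
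\end{proof}

The last step of the next proof, mixing with $M$, is taken from \cite[Proposition 5.5]{KKMO}.

\begin{proposition}\label{pr:fill}
Let $d\ge7$ and $r,t>0$. If some $d$-copula $C$ reaches $(r,t)$, then $[0,r]\times[0,t]\subseteq\Omega_d$.
\end{proposition}

\begin{proof}
We first join $C$ to an exchangeable copula by a path on which $\mu_R\ge r$. Cut the $i$th axis at $c_i$ and $1-c_i$, and let $\nu$ be the law on $\{1,2,3\}^d$ of the box containing $U$. The values $h(c)$ and $l(c)$ are constant on the segment from $C$ to $C_\nu$. Now let $\nu'$ move linearly from $\nu$ to the average of $\nu$ over all permutations of the coordinates. The $i$th marginal of $\nu'$ gives the same mass $c_i'$ to $1$ and to $3$. For $C_{\nu'}$, the values $l(c')$ and $h(c')$ are the $\nu'$-probabilities that some coordinate equals $1$, respectively $3$. These events are invariant under permutations, so the values stay constant. The path ends at an exchangeable copula.

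Next we join $C$ to the radially symmetric copula of Proposition~\ref{pr:realtop} by a path on which $\mu_T\ge t$. Both copulas reach $(0,t)$. For each of them, using its own vectors $a$ and $b$, cut the $i$th axis at $1-a_i$ and $1-b_i$, and pass along a segment to the checkerboard copula as before. For $i\le\frac d2$ the event $A_i$ corresponds to the labels $\{2,3\}$ and $B_i$ to the label $3$. For $i>\frac d2$ it is the other way round. Hence $a$, $b$, $h(a)$ and $h(b)$ are given by the same linear functions of $\nu$ for both copulas. So $C_\nu$ reaches $(0,t)$ for every $\nu$ on the segment between the two laws.

Together these paths lead from a copula with $\mu_R=0$ to one with $\mu_T=0$, and at each point $\mu_R\ge r$ or $\mu_T\ge t$. Let $(r',t')$ be a non-zero point of $[0,r]\times[0,t]$. By continuity, $r'\mu_T(D)=t'\mu_R(D)$ for some $D$ on the path. Then $(r',t')=\lambda(\mu_R(D),\mu_T(D))$ with $0<\lambda\le1$. Since $M$ has both symmetries, the copula $\lambda D+(1-\lambda)M$ realizes $(r',t')$, and $M$ itself realizes the origin.
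\end{proof}

In the bivariate case the differences belonging to the six vertices are largest at different points. We align these points before mixing the copulas.

\begin{proposition}\label{pr:realbiv}
Every point of $\Q\cup\Q'$ equals $(\mu_R(C),\mu_T(C),\mu_S(C))$ for some bivariate copula $C$.
\end{proposition}

\begin{proof}
Passing to $C^\sigma$ interchanges the last two measures, so it suffices to treat $\Q$. To a permutation $\pi$ of $\{1,\dots,n\}$ associate the checkerboard copula with masses $\frac1n$ at $(i,\pi(i))$. Let $C_0,\dots,C_5$ be the copulas associated with
\[
1,\qquad2413,\qquad1432,\qquad2431,\qquad231,\qquad346512 .
\]
For $j\le3$ evaluate $C_j-\widehat C_j$, $C_j-C_j^T$ and $C_j-\widehat C_j^{\,T}$ at $(\frac14,\frac12)$. For $j=4,5$ evaluate the first two differences at $(\frac13,\frac23)$ and the third at $(\frac16,\frac12)$. In each case the three values form the point $\V_j$.

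These values are the suprema of the absolute differences. The zero entries come from symmetries: $C_0$ has all of them, $\widehat C_1=C_1$, $C_2^T=C_2$ and $\widehat C_4^{\,T}=C_4$. By Proposition~\ref{pr:biv}, all three measures are at most $\frac13$ and $\mu_T+\mu_S\le\frac12$. This settles $j=4,5$. It also settles $j=1,2,3$, where the suprema are attained at grid points and so are multiples of $\frac14$.

Let $\phi_j:\II\to\II$ satisfy $\phi_j(1-u)=1-\phi_j(u)$ and interpolate linearly between the following values:
\[
\begin{array}{c|ccccc}
u&0&1/8&1/4&3/8&1/2\\\hline
j\le3&0&1/4&1/4&1/2&1/2\\
j=4,5&0&1/6&1/3&1/3&1/2
\end{array}
\]
Given a convex combination $\sum_j\lambda_j\V_j$, put $\phi=\sum_j\lambda_j\phi_j$. The function $\sum_j\lambda_jC_j(\phi_j(u),\phi_j(v))$ is a distribution function with both marginals equal to $\phi$. By Sklar's theorem there is a copula $C$ with
\[
C(\phi(u),\phi(v))=\sum_j\lambda_jC_j(\phi_j(u),\phi_j(v)).
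\]
The same identity holds for the transposed copulas. Since $\phi_j(1-u)=1-\phi_j(u)$, it also holds for the survival copulas and their transposes. As $\phi$ maps onto $\II$, the triple of $C$ is at most $\sum_j\lambda_j\V_j$ in each coordinate. Taking $(u,v)=(\frac14,\frac58)$ gives equality in the first two coordinates, and $(u,v)=(\frac18,\frac12)$ gives equality in the third.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:triple}]
Theorem~\ref{th:main}(a) follows from Theorem~\ref{th:bounds} and Proposition~\ref{pr:rmax}. Let $d\ge7$. By Propositions \ref{pr:realtop}, \ref{pr:realsum} and \ref{pr:fill}, the set $\Omega_d$ contains the rectangle $[0,\tau_d-\eps]\times[0,\tau_d]$, and the rectangle $[0,r]\times[0,2\tau_d-r]$ for every $r\in[\tau_d+\eps',\rho_d]$. This interval is non-empty by \eqref{eq:eps}. Together with Theorem~\ref{th:bounds}, this proves (b) and (c). Theorem~\ref{th:triple} follows from Propositions \ref{pr:biv} and \ref{pr:realbiv}.
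\end{proof}

\section{Concluding remarks}\label{sec:concl}

The relation between the two asymmetries changes with the dimension. A bivariate copula can maximize both of them, which is impossible for $d\ge4$. For $d=2$ maximal radial asymmetry excludes the values $\mu_T\in(\frac16,\frac13)$, whereas for $d\ge7$ it allows the whole interval $[0,2\tau_d-\rho_d]$. Theorem~\ref{th:triple} also shows that the bivariate pairs $(\mu_T,\mu_S)$ fill the convex pentagon $\{(t,s)\in[0,\frac13]^2:t+s\le\frac12\}$.

For $d\ge7$, every point that we leave undecided lies in the trapezoid
\[
\{(r,t)\in\Pen_d: r>\tau_d-\eps,\ t>\tau_d-\eps'\}.
\]
Its area $\eps\eps'+\frac12(\eps')^2$ is less than $32/d^4$, and less than one percent of the area of $\Pen_d$. The exact shape of $\Omega_d$ there remains open, as does its exact shape for $3\le d\le6$.

\end{document}
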